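\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathbb H}
\newcommand{\GG}{\mathbb G}
\newcommand{\f}{\mathbf f}
\newcommand{\n}{\mathbf n}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cV}{\mathcal V}
\newcommand{\cM}{\mathcal M}
\newcommand{\vs}{\varsigma}
\newcommand{\vr}{\varrho}
\newcommand{\vt}{\vartheta}

\begin{document}
\title{Gaussian process forecasts of particle swarms\\ are asymptotically calibrated}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Gaussian process method of Feng, Kulick, Ren and Tang learns the interaction kernel and the friction parameters of a second-order swarming model, and reports a posterior uncertainty. We ask whether this uncertainty is correct when the model is used to forecast a new trajectory. We study the complete method, in which the friction parameters, the noise level, and the amplitude and length scale of a Mat\'ern prior all maximize the marginal likelihood, and we prove a Bernstein--von Mises theorem for the forecast. The actual error and the posterior spread have the same Gaussian limit: the linearized dynamics driven by random kicks at the times when a pairwise distance turns around. Consequently, for a single training set and among new initial conditions with at least one such turn, the fraction whose trajectory stays in the $95\%$ credible tube tends to $95\%$. No undersmoothing, inflation of the tube or self-similarity is needed. The result holds for every nonzero $C^2$ kernel of finite range, outside a set of sample sizes of logarithmic density zero. There are no exceptional sample sizes if the kernel lies in the reproducing kernel Hilbert space of the prior. For one observation time, the width of the tubes is optimal, including its constant.
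\end{abstract}

\section{Introduction}

Flocks, mills and rings of moving agents are often modeled by Newton's equations with radial pairwise forces,
\begin{equation}\label{ode}
\ddot x_i=F_i(x_i,\dot x_i,\alpha)+\frac1N\sum_{j=1}^N\phi(|x_j-x_i|)(x_j-x_i),\qquad x_i\in\R^d,\quad i=1,\dots,N.
\end{equation}
The friction $F_i$ is known up to a parameter $\alpha\in\R^p$, and the interaction kernel $\phi$ is an unknown function. Feng, Kulick, Ren and Tang \cite{FKRT} learn both from $M$ trajectories with noisy accelerations. They place a Gaussian process (GP) prior on $\phi$, choose $\alpha$ and the hyper-parameters by marginal likelihood, and run the learned equations from new initial conditions.

The main reasons to prefer this method to least squares are that it tunes itself and that it quantifies its own uncertainty. The theory in \cite{FKRT} takes the prior and $\alpha$ as given and bounds the posterior variance from above. It leaves open whether the reported uncertainty matches the actual error. If the trained model says that a swarm will stay in a certain tube with probability $95\%$, how often does it?

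There is reason for doubt. Nonparametric credible sets usually have the wrong frequentist coverage \cite{Cox,Fre}, and with a prior tuned by marginal likelihood the coverage can tend to zero along a subsequence \cite{SVZ15}. We show that forecasts of \eqref{ode} nevertheless have asymptotically exact coverage.

\subsection{Summary of the main results}

Let $X_y$ be the true trajectory from a new initial state $y$, and let $\hat X_y$ be the forecast made with the posterior mean. Running the equations with posterior draws of $\phi$ gives a tube around $\hat X_y$ of posterior probability $1-\gamma$. A \emph{turning point} is a time at which some pairwise distance has a local extremum within the interaction range. We fix $N$ and the observation times and let $M\to\infty$.

\begin{itemize}
\item \emph{Limit law} (Theorem \ref{bvm}). After the same normalization, of order $\sqrt{\log M/M}$, the error $\hat X_y-X_y$ and the posterior spread converge to the same explicit Gaussian process. It is the response of the linearized system to one kick at each turning point.
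\item \emph{Calibration} (Theorem \ref{cal}). Let $\mu$ be any absolutely continuous distribution of initial states that have a turning point. It need not be the training distribution. Then
\[
\mu\{y:\ X_y\text{ stays in its credible tube}\}\longrightarrow1-\gamma\quad\text{in probability}.
\]
The left side is not averaged over training sets. It is the success rate of the one model that was trained.
\item \emph{Width} (Theorem \ref{low}). For one observation time, tubes that are narrower by any fixed factor lose uniform coverage, however they are centered.
\end{itemize}
If $\phi$ is rougher than the functions in the reproducing kernel Hilbert space (RKHS) of the prior, the first two statements hold outside a set of $M$ of logarithmic density zero.

\paragraph{The mechanism} Near a turning point, the time a pair spends at distance $z$ from its extreme separation has density proportional to $z^{-1/2}$. The square of this density has a logarithmically divergent integral. Hence every dyadic scale of $\phi$ that the posterior resolves adds the same variance to the forecast. The prior affects only a bounded number of these scales, so it drops out of the limit. The unresolved scales cause bias. We show that the marginal likelihood keeps each of them below a fixed multiple of the noise level, and that a given scale is near that level only for a bounded range of $\log M$.

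\subsection{Literature review and the novelty of the results}

\paragraph{Learning interacting particle systems} Least squares estimators of $\phi$ are analyzed in \cite{LZTM,LMT,MTZM}, and the minimax rate $M^{-s/(2s+1)}$ for smoothness $s$ is established in \cite{WSL}. Trajectory errors are bounded in \cite{LZTM,LMT,MTZM,FKRT} through Gr\"onwall's inequality, which gives no limit law. Environmental and interaction forces are learned together in \cite{SZG}. The GP theory is extended to several species in \cite{FKT}, where the authors note that their bounds do not establish frequentist calibration. We use the coercivity argument for independent agents and the splitting of the normal operator from \cite{LMT,WSL}, and the ridge representation of the posterior from \cite{FKRT}.

\paragraph{Coverage of credible sets} Marginal likelihood scaling of Gaussian priors is studied in \cite{SVZ13}. The coverage results of \cite{SVZ15,SV} enlarge the credible set and assume a polished tail condition, a relaxed form of self-similarity. Linear functionals under deterministically tuned priors are treated in \cite{KVZ}, and Bernstein--von Mises theorems in weak norms in \cite{CN}. The closest result we know is that of Ray \cite{Ray} for an empirical Bayes prior in Gaussian white noise. He proves such a theorem in $H^{-t}$ for $t>1/2$, and in a logarithmic weakening of $H^{-1/2}$ under self-similarity. Forecasts of \eqref{ode} lie exactly at $t=1/2$, where white noise is not tight. We obtain exact coverage at this index without self-similarity, with random design and a nonlinear nuisance parameter.

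Averaging coverage over test points goes back to \cite{Wah,Nyc}. A half-integral also produces a logarithmic variance in Wicksell's problem \cite{GJ}, for which a Bernstein--von Mises theorem is given in \cite{GJV}. That integral curves can be estimated more accurately than their vector field was shown for kernel smoothers in \cite{KSC}.

\subsection{Outline of the paper}
Section \ref{sec:alg} describes the algorithm and the limit process. Section \ref{sec:err} analyzes the training step and proves the main theorems. The technical lemmas are proved in Appendix \ref{app}, and standard facts are listed in Appendix \ref{aux}.

\subsection{Notation and preliminaries}
Throughout, $d\in\{2,3\}$ and $N\ge2$. Write $X=(x_i)_i$, $Y=(X,\dot X)$ and $r_{ij}=|x_j-x_i|$. Let $\n_{ij}\in\R^{dN}$ have $i$-th block $(x_j-x_i)/N$, $j$-th block $(x_i-x_j)/N$, and all other blocks zero. Then \eqref{ode} reads
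\[
\ddot X=F_\alpha(Y)+\f_\phi(X),\qquad \f_g=\sum_{i<j}g(r_{ij})\,\n_{ij}.
\]
Kernels on $[0,R]$ are extended by zero. The observation times are $0=t_1<\dots<t_L$, and $Y^{(m,l)}$ is the state of the $m$-th independent trajectory at time $t_l$. With $\rho=\sum_l\mathrm{Law}(Y(t_l))$, set
\[
\langle u,v\rangle=\int u\cdot v\,d\rho,\qquad\langle u,v\rangle_M=\frac1M\sum_{m,l}(u\cdot v)(Y^{(m,l)}).
\]
We put $Q(g,h)=\langle\f_g,\f_h\rangle$ and $Q(g)=Q(g,g)$, and define $Q_M$ likewise. The derivative of $F$ in the parameter, at the true value, is $\partial F$.

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}
\item[(a)] $\phi\in C^2([0,\infty))$ vanishes on $[R,\infty)$ and is not identically zero. $F$ is $C^3$ jointly in the state and the parameter, $\alpha$ is interior to a compact convex set $\mathcal A$, and solutions of \eqref{ode} exist for all $t\ge0$.
\item[(b)] In the training data the initial states $(x_i,\dot x_i)$ are i.i.d.\ with a compactly supported Lipschitz density. Its position marginal is positive on some closed segment of length $R$.
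\item[(c)] The closure in $L^2(\rho)$ of $\{\f_g:g\in C[0,R]\}$ contains neither $F_{\alpha'}-F_\alpha$ for $\alpha'\in\mathcal A\setminus\{\alpha\}$ nor $\partial F\,b$ for $b\ne0$.
\end{enumerate}
\end{assumption}
Condition (c) says that friction cannot imitate interaction. It holds for the milling model $F_i=(\alpha_1-\alpha_2|\dot x_i|^2)\dot x_i$, because $\f_g$ does not depend on velocities. No coercivity condition is assumed.

The constants $c,C>0$ do not depend on $M$. We write $A\lesssim B$ if $A\le C_MB$ with probability tending to one, where $C_M=O_P(1)$ does not depend on the free variables in $A$ and $B$.

\section{GP based algorithm and its forecasts}\label{sec:alg}

\paragraph{Observation data regime} The data $\cD$ consist of the states $Y^{(m,l)}$ and the noisy accelerations
\[
Z^{(m,l)}=(F_\alpha+\f_\phi)(Y^{(m,l)})+\sigma\epsilon^{(m,l)},
\]
where the $\epsilon^{(m,l)}$ are i.i.d.\ $\mathcal N(0,I_{dN})$, independent of the states. Let $n=dNML$. We stack the accelerations into $Z\in\R^n$, and the values of a field $u$ at the observed states into $u(\mathbb Y)\in\R^n$.

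\paragraph{Training} Fix $\nu\ge3/2$ and put $\beta=\nu+\frac12\ge2$. The prior is $\mathcal{GP}(0,aK_\omega)$ on $[0,R]$, where $K_\omega$ is the Mat\'ern correlation, with spectral density proportional to $\omega^{-2\nu}(2\nu\omega^{-2}+\xi^2)^{-\beta}$. Its RKHS norm $\|\cdot\|_{K_\omega}$ is equivalent to that of $H^\beta(0,R)$, uniformly for $\omega$ in compact subsets of $(0,\infty)$. Let $\mathbf K_\omega$ be the covariance matrix of $\f_g(\mathbb Y)$ for $g\sim\mathcal{GP}(0,K_\omega)$. For
\[
\vt=(\alpha',\sigma',\omega,a)\in\mathcal A\times[\sigma_-,\sigma_+]\times[\omega_-,\omega_+]\times[0,\infty),
\]
the marginal likelihood $p_\vt(Z)$ is the density of $\mathcal N(F_{\alpha'}(\mathbb Y),\Sigma_\vt)$ with $\Sigma_\vt=a\mathbf K_\omega+\sigma'^2I$. Here $0<\sigma_-\le\sigma\le\sigma_+$ and $\omega_->0$. Let $\hat\vt=(\hat\alpha,\hat\sigma,\hat\omega,\hat a)$ be any measurable global maximizer. We define the trained \emph{resolution}, the ridge parameter and the forecast scale by
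\[
\hat k=(M\hat a)^{1/(2\beta)},\qquad\hat\lambda=\hat\sigma^2\hat k^{-2\beta},\qquad\varepsilon_M=\sigma\sqrt{\frac{\log\max(\hat k,2)}M}.
\]

\paragraph{Prediction} Let $\hat\phi$ be the posterior mean and $\tilde\phi$ a posterior draw, with $\hat\vt$ plugged in. Both belong to $C^1[0,R]$. We use two standard identities of GP regression. For $z\in\R^n$ and $v>0$,
\begin{equation}\label{ridge}
z^\top(a\mathbf K_\omega+vI)^{-1}z=\min_g\big\{v^{-1}|z-\f_g(\mathbb Y)|^2+a^{-1}\|g\|_{K_\omega}^2\big\},
\end{equation}
with $g=0$ and zero penalty if $a=0$. The function $\hat\phi$ is the minimizer at $(\hat a,\hat\omega)$ for $z=Z-F_{\hat\alpha}(\mathbb Y)$ and $v=\hat\sigma^2$. For a bounded linear functional $\ell$ on $C[0,R]$,
\begin{equation}\label{postvar}
\mathrm{Var}(\ell(\tilde\phi)\mid\cD)=\frac{\hat\sigma^2}M\sup_g\big\{2\ell(g)-Q_M(g)-\hat\lambda\|g\|_{K_{\hat\omega}}^2\big\}.
\end{equation}

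\paragraph{Forecasts} Fix any horizon $T_f>0$ and let $\HH=H^1([0,T_f];\R^{dN})$. Let $X_y^{\alpha',g}\in\HH$ be the solution of \eqref{ode} with parameter $\alpha'$, kernel $g$ and initial state $y$. Since $g$ may jump at $R$, the equation is understood in integral form, and we set the path to zero if there is no unique solution. Put
\[
X_y=X_y^{\alpha,\phi},\qquad\hat X_y=X_y^{\hat\alpha,\hat\phi},\qquad\tilde X_y=X_y^{\hat\alpha,\tilde\phi}.
\]
The new state $y$ is independent of $(\cD,\tilde\phi)$, and its law $\mu$ is any absolutely continuous probability measure on $\R^{2dN}$.

Let $|\cdot|_*$ be a continuous seminorm on $\HH$, such as the supremum norm or the length of one agent's position vector at time $T_f$. Fix $\gamma\in(0,1)$, and let $q_M(y)$ be the posterior $(1-\gamma)$-quantile of $|\tilde X_y-\hat X_y|_*$. The \emph{credible tube} is $\{X:|X-\hat X_y|_*\le q_M(y)\}$.

\paragraph{The limit process} Call $y$ \emph{regular} if along $X_y$ all $r_{ij}$ are positive, and $\dot r_{ij}(\tau)=0$ implies $0<\tau<T_f$, $\ddot r_{ij}(\tau)\ne0$ and $r_{ij}(\tau)\ne R$. A \emph{turning point} is a triple $(i,j,\tau)$ with $i<j$, $\dot r_{ij}(\tau)=0$ and \emph{radius} $\vr=r_{ij}(\tau)<R$. Its \emph{label} is $\vs=(\vr,\operatorname{sign}\ddot r_{ij}(\tau))$. For regular $y$, the turning radii and the initial distances below $R$ form a finite set $\mathcal R(y)$.

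\begin{lemma}\label{reg}
Almost every $y$ is regular. For each Lebesgue null set $B$, we have $\mathcal R(y)\cap B=\emptyset$ for almost every $y$. Moreover,
\begin{equation}\label{avg}
\lim_{A\to\infty}\ \sup_{f\in C[0,R]}\mu\Big\{y:\max_{\mathcal R(y)}|f|>A\|f\|_{L^2(0,R)}\Big\}=0.
\end{equation}
\end{lemma}

Let $U_y(t,\tau)=\partial X(t)/\partial\dot X(\tau)$ be the linearized response along $X_y$, set to zero for $t<\tau$. Let $p_{ij,l}$ be the density of $r_{ij}(t_l)$ in the training data, and let $w(r)=2N^{-2}r^2\sum_l\sum_{i<j}p_{ij,l}(r)$. Define
\begin{equation}\label{limit}
\GG_y(t)=\sum_{\text{turning points}}\sqrt{\frac2{|\ddot r_{ij}(\tau)|\,w(\vr)}}\ \zeta_\vs\,U_y(t,\tau)\,\n_{ij}(X_y(\tau)),
\end{equation}
where the $\zeta_\vs$ are standard normal variables, independent for distinct labels.

\section{Error analysis}\label{sec:err}

Assumption \ref{ass} is in force from now on. We write
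\[
h=\hat\phi-\phi,\qquad b=\hat\alpha-\alpha,\qquad E=F_{\hat\alpha}-F_\alpha+\f_h,\qquad k_*=M^{1/5},\qquad\bar k=M^{2/9}.
\]

\subsection{The inverse problem and its Hilbert scale}

Let $|v|_{\mathcal L}$ be the Lipschitz constant of $r\mapsto rv(r)$ on $(0,R]$ if this function tends to zero at $0$, and $\infty$ otherwise. Note that $\|v\|_\infty\le|v|_{\mathcal L}$.

\begin{lemma}\label{struct}
The function $w(r)/r^{d+1}$ is Lipschitz and bounded away from zero on $(0,R]$, and $Q(g)\asymp\int_0^Rg^2w$. There is a linear operator $S$ with
\[
Q(u,g)=\int_0^R(u+Su)\,g\,w\,dr,\qquad|Su|_{\mathcal L}\le C\int_0^R|u|\,r^d\,dr.
\]
For each column $\partial_jF$ of $\partial F$ we have $\langle\partial_jF,\f_g\rangle=\int_0^Rv_jgw$ with $|v_j|_{\mathcal L}<\infty$.
\end{lemma}

Let $\mathcal H_0$ be $L^2(w\,dr)$ on $[0,R]$ with inner product $Q$. It has an orthonormal basis $(e_i)_{i\ge1}$ that is also an orthogonal basis of $H^\beta(0,R)$. Since $c\|g\|^2_{L^2(R/2,R)}\le Q(g)\le C\|g\|_{L^2(0,R)}^2$, the min-max principle gives $\|e_i\|_{H^\beta}\asymp i^\beta$. For $g=\sum g_ie_i$ put
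\[
\|g\|_t^2=\sum_ii^{2t}g_i^2,\qquad[g]_k^2=\|g\|_0^2+k^{-2\beta}\|g\|_\beta^2.
\]
Then $\|g\|_\beta\asymp\|g\|_{K_\omega}$. By interpolation, for $0\le t\le\beta$ and $0<r_0<R$,
\begin{equation}\label{interp}
c(r_0)\|g\|_{H^t(r_0,R)}\le\|g\|_t\le C\|g\|_{H^t(0,R)}.
\end{equation}
Let $P_k$ be the projection onto $\cV_k=\mathrm{span}\{e_i:i\le k\}$. Let $\eta$ be a smooth cutoff, equal to $0$ on $(-\infty,r_0]$ and to $1$ on $[2r_0,\infty)$. Constants may depend on $\eta$. Finally, let $\f_\pi$ be the columnwise orthogonal projection of $\partial F$ onto $\{\f_g:g\in\mathcal H_0\}$, and put $\Gamma=\partial F-\f_\pi$. The Gram matrix $\mathcal I=\langle\Gamma,\Gamma\rangle$ is invertible by Assumption \ref{ass}(c).

\begin{lemma}\label{scale}\leavevmode
\begin{enumerate}
\item[(a)] Let $0\le t\le3/4$. If $Q(u,g)=\int_0^R\eta\psi g$ for all $g$, then $\|u\|_t\le C\|\psi\|_{H^t(0,R)}$. Hence $\|\eta g\|_{H^{-t}(\R)}\le C\|g\|_{-t}$. Also $\|\pi\|_{3/4}<\infty$.
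\item[(b)] For $k\ge1$ and $0\le t\le1$, $\|rg\|_{H^t(0,R)}\le Ck^{1+t}[g]_k$ and $\|rg\|_\infty\le Ck^{3/2}[g]_k$.
\end{enumerate}
\end{lemma}

The next lemma controls the random design and the noise. Set
\[
\Delta(u,v)=\langle u,v\rangle_M-\langle u,v\rangle,\qquad W(u)=\frac1{\sqrt M}\sum_{m,l}\epsilon^{(m,l)}\cdot u(Y^{(m,l)}),\qquad\Xi_k=\sum_{i\le k}W(\f_{e_i})e_i.
\]
Let $\kappa_1\ge\kappa_2\ge\cdots$ be the eigenvalues of $\mathbf K_\omega/M$.

\begin{lemma}\label{samp} The following hold uniformly in their free variables.
\begin{enumerate}
\item[(a)] $|Q_M(g)-Q(g)|\le o_P(1)[g]_{\bar k}^2$.
\item[(b)] $|\alpha'-\alpha|+\|g\|_0\lesssim\|F_{\alpha'}-F_\alpha+\f_g\|_M+\bar k^{-\beta}\|g\|_\beta$ for $\alpha'\in\mathcal A$.
\item[(c)] For $g_2\in\cV_{\bar k}$,
\[
|\Delta(\partial Fb_1+\f_{g_1},\partial Fb_2+\f_{g_2})|\lesssim\sqrt{\log M/M}\,\big(|b_1|+\|rg_1\|_{H^{3/4}}\big)\big(|b_2|+\|g_2\|_{1/2}\big).
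\]
\item[(d)] $|W(\f_g)|\lesssim\sqrt{k_*}\,[g]_{k_*}$, and $\|\Xi_k\|_0^2\lesssim k$ for $1\le k\le\bar k$.
\item[(e)] With probability tending to one, $ci^{-2\beta}\le\kappa_i\le Ci^{-2\beta}$ for all $i\le\bar k$ and all $\omega$. Moreover $\sum_i\log(1+\sigma_-^{-2}k^{2\beta}\kappa_i)\lesssim k$ for $0\le k\le\bar k$.
\end{enumerate}
\end{lemma}

\subsection{Analysis of the training step}

We first localize the maximizer, using the Hellinger affinity argument of \cite{BC}.

\begin{proposition}\label{apriori}
If $\phi\in H^s(0,R)$ with $2\le s\le\beta$, then $\hat k\lesssim k_s:=M^{1/(2s+1)}$. In particular $\hat k\lesssim k_*$ always. Furthermore $\hat\sigma\to\sigma$ in probability, and
\[
|b|+\|h\|_0+\|E\|_M\lesssim M^{-2/5},\qquad\|h\|_1\lesssim M^{-1/5},\qquad\|rh\|_{H^{3/4}}\lesssim M^{-1/20}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: a uniform likelihood bound.} Condition on the states, and let $p_0$ be the true density of $Z$. Let $v_i$ be the eigenvalues of $\Sigma_\vt$, and let $\delta=(F_\alpha+\f_\phi-F_{\alpha'})(\mathbb Y)$. By \eqref{aff}, $\int\sqrt{p_\vt p_0}=e^{-B_\vt}$ with
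\[
B_\vt=\tfrac14\delta^\top(\Sigma_\vt+\sigma^2I)^{-1}\delta+\tfrac12\sum_{i\le n}\log\cosh\big(\tfrac12\log(v_i/\sigma^2)\big).
\]
Markov's inequality gives $\PP\{\log(p_\vt/p_0)>-2B_\vt+2t\}\le e^{-t}$ for each $\vt$.

We have $\log p_\vt\le CM-\frac12\log(aM\kappa_1)$, while $\log p_\vt\ge-O_P(M)$ at $a=0$. So $\hat a\le e^{M^2}$ with probability tending to one. Take a grid of mesh $M^{-2}$ in $(\alpha',\sigma',\omega,\log a)$ for $M^{-3}\le a\le e^{M^2}$, and add the value $a=0$. The grid has polynomial size. The logarithm of the spectral density is Lipschitz in $\omega$, uniformly in the frequency, and $\|\mathbf K_\omega\|\le CM$. Passing to a neighboring grid point therefore changes the quadratic form $\Sigma_\vt$ by a factor $1+O(M^{-2})$ and the mean vector by $O(M^{-3/2})$. It changes $\log p_\vt$ and $B_\vt$ by $O_P(1/M)$. A union bound gives, with probability tending to one,
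\[
2B_{\hat\vt}\le\log(p_0/p_{\hat\vt})+C\log M\le\log(p_0/p_{\vt_s})+C\log M,\qquad\vt_s=(\alpha,\sigma,\omega_-,k_s^{2\beta}/M).
\]
The conditional mean of $\log(p_0/p_{\vt_s})$ is at most $\frac12\delta^\top\Sigma_{\vt_s}^{-1}\delta+\frac12\log\det(\Sigma_{\vt_s}/\sigma^2)$. Take $g=P_{k_s}\phi$ in \eqref{ridge}, and use $\|\phi\|_s<\infty$, $\E Q_M=Q$ and Lemma \ref{samp}(e). This mean is then $O_P(Mk_s^{-2s}+k_s)=O_P(k_s)$. The negative part of $\log(p_0/p_{\vt_s})$ has mean at most one. Hence $B_{\hat\vt}\lesssim k_s$.

\emph{Step 2: the hyper-parameters.} At $\hat\vt$ we have $v_i=\hat\sigma^2+\hat k^{2\beta}\kappa_i$. By Lemma \ref{samp}(e), $v_i\ge2\sigma^2$ for $i\le\min(c\hat k,\bar k)$, and each such $i$ contributes at least a positive constant to $B_{\hat\vt}$. Since $\bar k/k_s\to\infty$, we get $\hat k\lesssim k_s$. It follows that $v_i=\hat\sigma^2+o_P(1)$ uniformly over $i>\bar k$. As $B_{\hat\vt}=o_P(n)$, this forces $\hat\sigma\to\sigma$.

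\emph{Step 3: the estimators.} Take $s=2$, so that $k_s/M=k_*^{-4}$, and put
\[
A(g)^2=\|F_{\hat\alpha}-F_\alpha+\f_{g-\phi}\|_M^2+\hat\lambda\|g\|_{K_{\hat\omega}}^2.
\]
The first term of $B_{\hat\vt}$ and \eqref{ridge} give a function $g^\circ$ with $A(g^\circ)\lesssim k_*^{-2}$. Comparing the ridge criterion at $\hat\phi$ and at $g^\circ$ gives
\[
A(\hat\phi)^2\le A(g^\circ)^2+2\sigma M^{-1/2}W(\f_{\hat\phi-g^\circ}).
\]
Since $k_*^{-2\beta}\lesssim\hat\lambda$, Lemma \ref{samp}(a) gives $[\hat\phi-g^\circ]_{k_*}\lesssim A(\hat\phi)+A(g^\circ)$. By Lemma \ref{samp}(d), $A(\hat\phi)\lesssim k_*^{-2}$. This bounds $\|E\|_M$ and $k_*^{-\beta}\|\hat\phi\|_\beta$.

By extension and mollification, choose $\phi_*$ with $\|\phi-\phi_*\|_{H^t}\le Ck_*^{t-2}$ for $0\le t\le1$ and $\|\phi_*\|_{H^\beta}\le Ck_*^{\beta-2}$. Lemma \ref{samp}(b) with $g=\hat\phi-\phi_*$ gives $|b|+[\hat\phi-\phi_*]_{k_*}\lesssim k_*^{-2}$. The remaining bounds follow from $\|g\|_1\le k[g]_k$ and Lemma \ref{scale}(b).
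\end{proof}

These bounds do not compare the bias with the posterior variance. For that we show that the training step leaves a residual no larger than noise at every scale. Define
\[
\cE(u)=\tfrac1M\big(Z-(F_{\hat\alpha}+\f_{\hat\phi})(\mathbb Y)\big)\cdot u(\mathbb Y)=\sigma M^{-1/2}W(u)-\langle E,u\rangle_M,\qquad z_i=\sqrt M\,\cE(\f_{e_i}).
\]

\begin{proposition}\label{resid}
We have $M\|\hat\phi\|_\beta^2\lesssim\hat k^{2\beta+1}$ and $M^{1/(2\beta+1)}\lesssim\hat k$. For $1\le k\le\bar k$,
\begin{equation}\label{multi}
\sum_{i\le k}z_i^2\lesssim k\,\min(1,k/\hat k)^{2\beta-1}.
\end{equation}
\end{proposition}

\begin{proof}
Since $\|\hat\phi\|_0\to\|\phi\|_0>0$, we may assume $\hat a>0$. Keep $\hat\alpha,\hat\sigma,\hat\omega$ fixed and vary the amplitude, or equivalently $\lambda=\hat\sigma^2k^{-2\beta}$. By \eqref{ridge}, up to a constant,
\[
-2\log p_\vt=\frac M{\hat\sigma^2}J(\lambda)+\sum_i\log\Big(1+\frac{\kappa_i}\lambda\Big),\qquad J(\lambda)=\min_g\Big\{\frac{|Z-(F_{\hat\alpha}+\f_g)(\mathbb Y)|^2}M+\lambda\|g\|_{K_{\hat\omega}}^2\Big\}.
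\]
Optimality of $\hat\lambda$ and Lemma \ref{samp}(e) give
\begin{equation}\label{gain}
J(\hat\lambda)-J(\lambda)\lesssim k/M\qquad(\hat k\le k\le\bar k).
\end{equation}
Testing $J(\hat\lambda/2)$ with $\hat\phi$ yields $\hat\lambda\|\hat\phi\|^2_{K_{\hat\omega}}\lesssim\hat k/M$. This is the first claim, and the second follows from $\|\hat\phi\|_\beta\ge\|\hat\phi\|_0$.

Let $g\in\cV_k$ with $\|g\|_0=1$. If $k\le\hat k$, the normal equation gives
\[
|\cE(\f_g)|=\hat\lambda|\langle\hat\phi,g\rangle_{K_{\hat\omega}}|\lesssim(\hat k/M)^{1/2}(k/\hat k)^\beta.
\]
If $k>\hat k$, testing $J(\lambda)$ with $\hat\phi+tg$ gives
\[
J(\lambda)\le J(\hat\lambda)-2t\,\cE(\f_g)+Ct^2+2\hat\lambda\|\hat\phi\|_{K_{\hat\omega}}^2.
\]
Optimizing in $t$ and using \eqref{gain}, we get $\cE(\f_g)^2\lesssim k/M$. The supremum over $g$ gives \eqref{multi}.
\end{proof}

\subsection{Decomposition of the reconstruction error}

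The signal-to-noise ratio of the $j$-th dyadic scale of $\phi$ is
\[
\theta_j(M)=M2^{-j}\sum_{2^j\le i<2^{j+1}}\phi_i^2.
\]
We count the fine scales for which it is close to one by
\[
D_M=\sum_{j:\,2^j>M^{1/(2\beta+1)}}\min\big(\theta_j(M),\theta_j(M)^{-1}\big),\qquad\text{and set}\qquad\cM=\{M:D_M\le\sqrt{\log M}\}.
\]
The set $\cM$ is deterministic and does not depend on $\mu$ or $T_f$.

\begin{lemma}\label{dens}
We have $\sum_{M\le M_0,\,M\notin\cM}1/M=O(\sqrt{\log M_0})$, so $\cM$ has logarithmic density one. If $\phi\in H^\beta(0,R)$, which is automatic for $\nu=3/2$, then $\cM$ contains all large $M$.
\end{lemma}

\begin{proof}
For every $x>0$ we have $\sum_{M\le M_0}M^{-1}\min(Mx,1/(Mx))\le\min(3,M_0x)$. Since $\|\phi\|_2<\infty$, $\theta_j(1)\le C2^{-5j}$. Hence
\[
\sum_{M\le M_0}\frac{D_M}M\le\sum_j\min(3,CM_02^{-5j})\le C\log M_0.
\]
Partial summation gives $\sum_{2\le M\le M_0}D_M/(M\sqrt{\log M})\le C\sqrt{\log M_0}$, which proves the first claim. If $\phi\in H^\beta$, then $\theta_j(M)\le CM2^{-(2\beta+1)j}$ and $D_M\le C$.
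\end{proof}

\begin{proposition}\label{expan}
We have $\sqrt M(\hat\alpha-\alpha)\Rightarrow\mathcal N(0,\sigma^2\mathcal I^{-1})$, and
\[
M\|h\|_{-3/4}^2\lesssim1,\qquad M\|h\|_{-1/2}^2\lesssim\log M,\qquad\|\sqrt Mh-\sigma\Xi_{\hat k}\|_{-1/2}^2\lesssim1+D_M.
\]
\end{proposition}

\begin{proof}
On the support of $\rho$, $E=\partial Fb+\f_h+O(|b|^2)$. Proposition \ref{apriori} and Lemma \ref{samp}(a),(c) therefore give, uniformly over $u=\partial Fb'+\f_g$ with $g\in\cV_{\bar k}$,
\begin{equation}\label{score}
\sqrt M\langle\partial Fb+\f_h,u\rangle=\sigma W(u)-\sqrt M\,\cE(u)+o_P(1)\big(|b'|+\|g\|_{1/2}\big).
\end{equation}

\emph{The friction parameter.} With probability tending to one, $\hat\alpha$ is interior. The likelihood equation then says that $\cE$ vanishes on the parameter derivative of $F$ at $\hat\alpha$. Expanding this derivative around $\alpha$ gives
\[
\sqrt M|\cE(\partial F)|\lesssim|b|+\sqrt M|b|^2+\sqrt M\|E\|_M|b|=o_P(1).
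\]
By \eqref{multi} and summation over dyadic blocks,
\[
\sqrt M|\cE(\f_{P_{\bar k}\pi})|\le\|\pi\|_{3/4}\Big(\sum_{i\le\bar k}i^{-3/2}z_i^2\Big)^{1/2}\lesssim\hat k^{-1/4}=o_P(1).
\]
Apply \eqref{score} to the columns of $\Gamma_M=\partial F-\f_{P_{\bar k}\pi}$. Its left side is
\[
\sqrt M\,\mathcal Ib+\sqrt M\,Q(\pi b+h,\pi-P_{\bar k}\pi)=\sqrt M\,\mathcal Ib+O_P(M^{1/10}\bar k^{-3/4}).
\]
So $\sqrt M\,\mathcal Ib=\sigma W(\Gamma_M)+o_P(1)$. Given the states, $W(\Gamma_M)$ is centered Gaussian, and its covariance tends to $\mathcal I$ in probability. This proves the first claim.

\emph{The kernel.} Now \eqref{score} with $b'=0$ gives
\begin{equation}\label{coef}
\sum_{i\le\bar k}i^{-1}\big(\sqrt Mh_i-\sigma W(\f_{e_i})+z_i\big)^2\lesssim1.
\end{equation}
Together with \eqref{multi}, Lemma \ref{samp}(d) and $M\|h\|_0^2\lesssim k_*$, this yields
\begin{equation}\label{blocks}
M\|P_kh\|_0^2\lesssim\min(k,k_*)\qquad(k\ge1).
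\end{equation}
Dyadic summation gives the bounds on $\|h\|_{-3/4}$ and $\|h\|_{-1/2}$.

For the last bound we split the indices into three ranges. The indices $i\le\hat k$ contribute $O_P(1)$, by \eqref{coef} and because \eqref{multi} gives $\sum_{i\le\hat k}z_i^2/i\lesssim1$. Let $k'=\max(\hat k,M^{1/(2\beta+1)})\lesssim\hat k$. The indices $\hat k<i\le2k'$ contribute $O_P(1)$ by \eqref{blocks}. On the remaining indices we treat $\hat\phi$ and $\phi$ separately. Proposition \ref{resid} gives $M\|\hat\phi-P_{\hat k}\hat\phi\|_0^2\lesssim\hat k$, so $\hat\phi$ contributes $O_P(1)$. The same estimate and \eqref{blocks} show that $\theta_j(M)\lesssim1$ uniformly over $2^j>k'$. Thus $\phi$ contributes at most
\[
\sum_{2^j>k'}\theta_j\lesssim\sum_{2^j>k'}\min(\theta_j,\theta_j^{-1})\le D_M.\qedhere
\]
\end{proof}

\subsection{From kernels to trajectories}

By Lemma \ref{reg}, $\mu$ is a limit in total variation of measures under which all distances stay above some $3r_0>0$. The theorems below pass to such limits, so we assume from now on that $\mu$ has this property. For a label $\vs=(\vr,\pm)$ define
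\[
\ell_\vs(g)=\int_0^\infty\frac{(\eta g)(\vr\pm z)}{\sqrt z}\,dz,\qquad T_yg=\sum_{\text{turning points}}\sqrt{\frac2{|\ddot r_{ij}(\tau)|}}\ \ell_\vs(g)\,U_y(\cdot,\tau)\,\n_{ij}(X_y(\tau)).
\]

\begin{lemma}\label{fore}\leavevmode
\begin{enumerate}
\item[(a)] $\sup_{g\in C[0,R]}\mu\{y:\|T_yg\|_\HH>A\|g\|_{-1/2}\}\to0$ as $A\to\infty$.
\item[(b)] Let $b'\in\R^p$ and $g\in C^1[0,R]$ be random and independent of $y\sim\mu$, with
\[
|b'|+\|g\|_{-3/4}\lesssim M^{-1/2},\quad\|g\|_{-1/2}\lesssim\sqrt{\log M/M},\quad\|g\|_0\lesssim M^{-2/5},\quad\|g\|_1\lesssim M^{-1/5}.
\]
Then, with probability tending to one, the perturbed system has a unique solution, and
\[
\|X_y^{\alpha+b',\phi+g}-X_y-T_yg\|_\HH\lesssim M^{-1/2}.
\]
\end{enumerate}
\end{lemma}

Let $u_{\vs,k}=\sum_{i\le k}\ell_\vs(e_i)e_i$, which represents $\ell_\vs$ on $\cV_k$. Let $\psi_{\vs,k}(\vr\pm z)=\min(z^{-1/2},k^{3/2}z)$ for $z>0$, and let $\psi_{\vs,k}$ vanish on the other side of $\vr$.

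\begin{lemma}\label{logvar}
For fixed labels with radii in $(3r_0,R)$, and all $k\ge2$,
\[
\|u_{\vs,k}-\eta\psi_{\vs,k}/w\|_0+\|u_{\vs,2k}-u_{\vs,k}\|_0\le C,\qquad Q(u_{\vs,k},u_{\vs',k})=\frac{\mathbf 1_{\vs=\vs'}}{w(\vr)}\log k+O(\sqrt{\log k}).
\]
\end{lemma}

\begin{proof}
Let $u$ satisfy $Q(u,g)=\int\eta\psi_{\vs,k}g$ for all $g$. For $g\in\cV_k$, \eqref{interp} gives $\|\eta g\|_\infty^2\le C\|g\|_0\|g\|_1\le Ck\|g\|_0^2$. Hence
\[
|\ell_\vs(g)-Q(u,g)|\le2k^{-1/2}\|\eta g\|_\infty\le C\|g\|_0,
\]
that is, $\|u_{\vs,k}-P_ku\|_0\le C$. By scaling, $\|\psi_{\vs,k}\|_{H^{3/4}(0,R)}\le Ck^{3/4}$, so $\|u-P_ku\|_0\le C$ by Lemma \ref{scale}(a).

The function $v_{\vs,k}=\eta\psi_{\vs,k}/w$ is bounded in $L^1$, so $\|Sv_{\vs,k}\|_\infty\le C$. Since $Q(u-v_{\vs,k},g)=-\int(Sv_{\vs,k})gw$, we get $\|u-v_{\vs,k}\|_0\le C$. Finally, direct integration gives $\|v_{\vs,2k}-v_{\vs,k}\|_0\le C$ and
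\[
Q(v_{\vs,k},v_{\vs',k})=\int_0^R\frac{\eta^2\psi_{\vs,k}\psi_{\vs',k}}w\,dr+O(1)=\frac{\mathbf 1_{\vs=\vs'}}{w(\vr)}\log k+O(1).\qedhere
\]
\end{proof}

\subsection{Limit law and calibration of the forecasts}

Let $d_{BL}$ be the bounded Lipschitz distance between laws on $\HH$.

\begin{theorem}[Bernstein--von Mises theorem for forecasts]\label{bvm}
Let Assumption \ref{ass} hold, let $\nu\ge3/2$, and let $\mu$ be absolutely continuous.
\begin{enumerate}
\item[(i)] As $M\to\infty$, we have $\|\hat X_y-X_y\|_\HH=O_P(\varepsilon_M)$ for $y\sim\mu$, and
\[
\int d_{BL}\Big(\mathrm{Law}\Big(\frac{\tilde X_y-\hat X_y}{\varepsilon_M}\,\Big|\,\cD\Big),\ \mathrm{Law}(\GG_y)\Big)\,\mu(dy)\to0\quad\text{in probability}.
\]
\item[(ii)] Let $\Psi(y,x)$ be bounded, measurable, and Lipschitz in $x\in\HH$ uniformly in $y$. As $M\to\infty$ in the set $\cM$ of Lemma \ref{dens},
\[
\int\Psi\Big(y,\frac{\hat X_y-X_y}{\varepsilon_M}\Big)\,\mu(dy)\to\int\E\Psi(y,\GG_y)\,\mu(dy)\quad\text{in probability}.
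\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Propositions \ref{apriori} and \ref{resid}, with probability tending to one, $\log\hat k/\log M$ lies in the interval $I_0=[1/(2\beta+2),2/9]$. By Propositions \ref{apriori} and \ref{expan}, Lemma \ref{fore}(b) applies to $(b,h)$:
\begin{equation}\label{lin}
\hat X_y-X_y=T_yh+O_P(M^{-1/2}).
\end{equation}
Lemma \ref{fore}(a) shows that this is $O_P(\varepsilon_M)$.

(i) Let $G=\sqrt M(\tilde\phi-\hat\phi)$. By \eqref{postvar} and Lemma \ref{samp}(a), uniformly in $\ell$,
\[
(1-o_P(1))\sum_i\frac{\sigma^2\ell(e_i)^2}{1+C(i/\hat k)^{2\beta}}\le\mathrm{Var}(\ell(G)\mid\cD)\le(1+o_P(1))\sum_i\frac{\sigma^2\ell(e_i)^2}{1+c(i/\hat k)^{2\beta}}.
\]
Applied to the coordinates of $G$, this gives
\[
\|G\|_{-3/4}^2\lesssim1,\qquad\|G\|^2_{-1/2}\lesssim\log M,\qquad\|G\|_0^2\lesssim\hat k,\qquad\|G\|_1^2\lesssim\hat k^3.
\]
So Lemma \ref{fore}(b) also applies to $(b,h+G/\sqrt M)$. Subtracting \eqref{lin}, we obtain
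\[
\frac{\tilde X_y-\hat X_y}{\varepsilon_M}=\frac{T_yG}{\sigma\sqrt{\log\hat k}}+o_P(1).
\]
Now let $\ell=\sum c_\vs\ell_\vs$ be a combination over the distinct labels of a regular $y$. By Lemma \ref{logvar}, the sums of $\ell(e_i)^2$ over dyadic blocks are bounded. Both series above therefore equal $\sigma^2\sum_{i\le\hat k}\ell(e_i)^2+O(1)$, and
\[
\frac{\mathrm{Var}(\ell(G)\mid\cD)}{\sigma^2\log\hat k}\to\sum_\vs\frac{c_\vs^2}{w(\vr)}\quad\text{in probability}.
\]
Given $\cD$, the vector $(\ell_\vs(G))_\vs$ is centered Gaussian of fixed dimension. Comparison with \eqref{limit} and dominated convergence in $y$ prove (i).

(ii) Put $\Xi_k^\circ=\Xi_k/\sqrt{\log k}$. For $M\in\cM$, \eqref{lin}, Proposition \ref{expan} and Lemma \ref{fore}(a) give
\[
(\hat X_y-X_y)/\varepsilon_M=T_y\Xi^\circ_{\hat k}+o_P(1).
\]
It remains to show that $A_M(k)=\int\Psi(y,T_y\Xi_k^\circ)\,d\mu$ converges, at $k=\hat k$, to $A_\infty=\int\E\Psi(y,\GG_y)\,d\mu$.

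First take $k=M^t$ with fixed $t\in I_0$. We use the device of two independent copies, as in \cite{DF}. Given the states, the variables $\ell_\vs(\Xi_k)=W(\f_{u_{\vs,k}})$ are centered Gaussian with covariances $Q_M(u_{\vs,k},u_{\vs',k})$. By Lemma \ref{reg}, $\mu\otimes\mu$-almost every pair $(y,y')$ has no common turning radius. Lemmas \ref{samp}(a) and \ref{logvar} then show that $(T_y\Xi_k^\circ,T_{y'}\Xi_k^\circ)$ converges in law to $(\GG_y,\GG_{y'})$ with independent components. Hence $\E A_M(k)\to A_\infty$ and $\E A_M(k)^2\to A_\infty^2$, so $A_M(k)\to A_\infty$ in probability.

This holds simultaneously for all $t$ in a finite grid of mesh $\delta$ in $I_0$ that contains the left endpoint. Let $k=M^t$ be the largest grid value below $\hat k$. Lemma \ref{samp}(d) and dyadic summation give $\|\Xi_{\hat k}-\Xi_k\|_{-1/2}^2\lesssim1+\delta\log M$ and $\|\Xi_k\|_{-1/2}^2\lesssim\log M$. Therefore
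\[
\|\Xi_{\hat k}^\circ-\Xi_k^\circ\|^2_{-1/2}\lesssim\delta+1/\log M,
\]
with an implied constant independent of $\delta$. Apply Lemma \ref{fore}(a), let $M\to\infty$, and then let $\delta\to0$.
\end{proof}

Let $\mathcal Y$ be the set of regular $y$ for which $|\GG_y|_*$ is not almost surely zero. If $|\cdot|_*$ is a norm, $\mathcal Y$ consists of all regular $y$ with a turning point. Indeed, the velocity of $\GG_y$ jumps at a turning time, and simultaneous kicks with the same label cannot cancel, because $\n_{ij}\cdot X=-r_{ij}^2/N<0$. For $y\in\mathcal Y$, let $q(y)$ be the $(1-\gamma)$-quantile of $|\GG_y|_*$.

\begin{theorem}[Calibration]\label{cal}
In the setting of Theorem \ref{bvm}, suppose $\mu(\mathcal Y)=1$. Then $q_M(y)/\varepsilon_M\to q(y)$ in probability for $y\sim\mu$. As $M\to\infty$ in $\cM$,
\[
\mu\big\{y:|X_y-\hat X_y|_*\le q_M(y)\big\}\to1-\gamma\quad\text{in probability}.
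\]
If $\phi$ belongs to the RKHS of the prior, this holds along all integers $M$.
\end{theorem}

\begin{proof}
For $y\in\mathcal Y$, polar coordinates write $|\GG_y|_*$ as a chi variable times an independent, almost surely positive factor. Its distribution function is thus continuous and strictly increasing on $[0,\infty)$. Theorem \ref{bvm}(i) gives the convergence of the quantiles. Hence, for each $\delta>0$ and outside a set of $y$ of measure $o_P(1)$, the normalized radius lies between $q(y)-\delta$ and $q(y)+\delta$.

Apply Theorem \ref{bvm}(ii) to a Lipschitz function lying between the indicators of $\{|x|_*\le q(y)+\delta\}$ and $\{|x|_*\le q(y)+2\delta\}$. Do the same for the radii $q(y)-2\delta$ and $q(y)-\delta$. Both limits tend to $1-\gamma$ as $\delta\to0$. The last claim follows from Lemma \ref{dens}.
\end{proof}

\subsection{Optimality of the width}

Suppose $\phi\in H^s(0,R)$ with $2\le s\le\beta$. By Proposition \ref{apriori} and Theorem \ref{cal}, the algorithm, which does not know $s$, produces tubes of radius
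\[
q_M(y)\le(1+o_P(1))\,q(y)\,\varepsilon_{M,s},\qquad\varepsilon_{M,s}=\sigma\sqrt{\frac{\log M}{(2s+1)M}}.
\]
No smaller multiple of this radius is valid uniformly near $\phi$.

\begin{theorem}\label{low}
Let $L=1$, $\mu(\mathcal Y)=1$, $0<c_0<1$ and $\delta>0$. Let $\mathcal B=\{\phi+g:g\in C_c^2(0,R),\ \|g\|_{H^s}\le\delta\}$. For any forecasts $\check X_y$ computed from the data and $y$, even with $\alpha$ and $\sigma$ known,
\[
\limsup_{M\to\infty}\ \inf_{\varphi\in\mathcal B}\ \E_\varphi\,\mu\big\{y:|X_y^{\alpha,\varphi}-\check X_y|_*\le c_0\,q(y)\,\varepsilon_{M,s}\big\}<1-\gamma.
\]
\end{theorem}

\begin{proof}
The statement does not involve the GP prior, so we may build the basis $(e_i)$ with $\beta=\max(s,3)$. Then $e_i\in C^2[0,R]$. Fix $A>2$ and $\chi\in C_c^\infty(0,R)$, and let $k=k_s/\log M$. Draw $\varphi=\phi+g$ with
\[
g=A\sigma M^{-1/2}\chi\sum_{i\le k}\xi_ie_i,\qquad\xi_i\ \text{i.i.d. }\mathcal N(0,1).
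\]
By \eqref{interp}, $\E\|g\|_{H^s}^2\le Ck^{2s+1}/M\to0$. So $\varphi\in\mathcal B$ with probability tending to one, and it suffices to bound the coverage averaged over $\varphi$.

Multiplication by $\chi$ is bounded for $\|\cdot\|_t$ when $-3/4\le t\le\beta$. For $t\ge0$ this follows from \eqref{interp}. For $t<0$, write $Q(\chi v,u)=\int v\,\chi(u+Su)w$ and apply Lemma \ref{scale}(a) with a cutoff equal to one on the support of $\chi$. Hence $(0,g)$ satisfies the hypotheses of Lemma \ref{fore}(b), and
\[
X_y^{\alpha,\varphi}=X_y+T_yg+o_P(\varepsilon_{M,s}).
\]

For $L=1$ the law of the states does not depend on $\varphi$. So $g$ is Gaussian given the data, with
\[
\frac M{\sigma^2}\mathrm{Var}(\ell(g)\mid\cD)=\sup_{v\in\cV_k}\big\{2\ell(\chi v)-Q_M(\chi v)-A^{-2}\|v\|_0^2\big\}.
\]
Suppose $\chi=1$ near the turning radii of $y$. For $\ell=\sum c_\vs\ell_\vs$ with $\sum c_\vs^2=1$, take $v=\sum c_\vs u_{\vs,k}$. Then $\ell(v)=\|v\|_0^2$. Lemma \ref{logvar} gives $\|v-\chi v\|_0\le C$, and $|\ell(v-\chi v)|\le C\|v\|_0$ because $1-\chi$ removes the singularities. By Lemma \ref{samp}(a), the supremum is at least $(1-A^{-2}-o_P(1))\|v\|_0^2$, uniformly in the coefficients.

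By Lemma \ref{logvar}, with probability tending to one the conditional covariance of $T_yg/\varepsilon_{M,s}$ therefore dominates that of $(1-2A^{-2})^{1/2}\GG_y$. Anderson's inequality bounds the limit superior of the coverage at $y$ by
\[
\PP\big\{(1-2A^{-2})^{1/2}|\GG_y|_*\le c_0q(y)\big\}.
\]
Integrate over $y$, let $\{\chi=1\}$ exhaust $(0,R)$, and let $A\to\infty$. The resulting bound is $\int\PP\{|\GG_y|_*\le c_0q(y)\}\,d\mu<1-\gamma$.
\end{proof}

\noindent\textbf{Discussions}
\begin{itemize}
\item A lower limit on the amplitude removes the exceptional sample sizes. Suppose the likelihood is maximized subject to $(Ma)^{1/(2\beta)}\ge k_*$. Proposition \ref{apriori} with $s=2$ and Proposition \ref{resid} remain valid, since $\vt_2$ and all larger amplitudes are still admissible. In Proposition \ref{expan} we now have $\sum_{2^j>\hat k}\theta_j\le C$. So Theorem \ref{cal} holds along all $M$ for every kernel in Assumption \ref{ass}. Asymptotically the tubes widen by a factor of at most $\sqrt{(2\beta+1)/5}$, which is below $1.19$ for $\nu=5/2$.
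\item The tubes ignore the uncertainty in $\hat\alpha$. This is harmless on $\mathcal Y$, because $\hat\alpha-\alpha=o_P(\varepsilon_M)$. Without turning points the forecast error is $O_P(M^{-1/2})$ by \eqref{lin}, and we make no claim about coverage.
\item Theorems \ref{bvm} and \ref{cal} hold for every $L$ and concern a fixed true kernel. For $L\ge2$ the observed states themselves depend on $\phi$. The algorithm conditions on them, and Theorem \ref{low} does not address methods that use this extra information.
\end{itemize}

\section{Conclusion}

The trained GP posterior of \cite{FKRT} gives asymptotically exact confidence tubes for swarm trajectories, and the turning points of the pairwise distances determine their shape. The leading term exceeds the others only by a logarithmic factor, so the convergence may be slow. We have not determined whether exceptional sample sizes actually occur for kernels outside the RKHS. Growing $N$, growing horizons and local maxima of the likelihood are also not covered.

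\appendix
\section{Detailed proofs of the lemmas}\label{app}

The vector field of \eqref{ode} is $C^1$, and it is $C^2$ where all $r_{ij}>0$. We denote its flow by $\Phi_t$.

\begin{proof}[Proof of Lemma \ref{reg}]
The set $\{x_i=x_j\}$ has codimension $d\ge2$, so the trajectories that meet it fill a null set. The set $\mathcal S=\{r_{ij}>0,\ \dot r_{ij}=0\}$ is a smooth hypersurface in phase space. The map $(t,Y)\mapsto\Phi_{-t}(Y)$, defined on an open subset of $\R\times\mathcal S$, is a $C^1$ map between manifolds of equal dimension. It is critical exactly where the vector field is tangent to $\mathcal S$, that is, where $\ddot r_{ij}=0$. By Sard's theorem its critical values are null. It also maps the null sets $\{t\in\{0,T_f\}\}$ and $\{r_{ij}\in B\cup\{R\}\}$ to null sets. Since the initial distances have densities, the first two claims follow.

Let $B_n$ have Lebesgue measure at most $2^{-n}$. Then $\limsup B_n$ is null, and a finite set that meets infinitely many $B_n$ meets $\limsup B_n$. So $\mu\{\mathcal R(y)\cap B_n\ne\emptyset\}\to0$ for every such sequence. It follows that $\sup_{|B|\le\delta}\mu\{\mathcal R(y)\cap B\ne\emptyset\}\to0$ as $\delta\to0$. Chebyshev's inequality now gives \eqref{avg}.
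\end{proof}

\begin{proof}[Proof of Lemma \ref{struct}]
The Jacobian determinant of $\Phi_t$ is $\exp\int_0^t\mathrm{div}_{\dot X}F_\alpha$, which is a $C^1$ function of the initial state. So $Y(t_l)$ has a compactly supported Lipschitz density, and so do its images under surjective linear maps. Thus $p_{ij,l}(r)/r^{d-1}$ is a spherical integral of a Lipschitz function, and is Lipschitz. For $l=1$ it is positive on $[0,R]$ by Assumption \ref{ass}(b).

The bound $Q(g)\le C\int g^2w$ is the Cauchy--Schwarz inequality. At time zero, given $x_1$, the vectors $g(r_{1j})(x_j-x_1)$ are i.i.d., so their inner products have nonnegative mean. Hence
\[
Q(g)\ge\frac{N-1}{N^2}\,\E\big[g(r_{12}(0))^2r_{12}(0)^2\big]\ge c\int g^2w.
\]

In $Q(u,g)$, equal pairs contribute $\int ugw$ and disjoint pairs contribute nothing. Two pairs $\{i,j\}$ and $\{i,j'\}$ contribute, at each time,
\[
\frac1{N^2}\iint g(r)r^d\,u(r')r'^d\Big(\iint_{S^{d-1}\times S^{d-1}}\xi\cdot\xi'\,p(r\xi,r'\xi')\,d\xi\,d\xi'\Big)dr'\,dr,
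\]
where $p$ is the density of $(x_j-x_i,x_{j'}-x_i)$. The bracket is Lipschitz in $r$, uniformly in $r'$, and it vanishes at $r=0$ because $\int\xi\,d\xi=0$. Dividing by $w$ gives $S$ and its bound. The claim for $\partial_jF$ follows in the same way, since $\partial_jF$ times the density of $Y(t_l)$ is Lipschitz with compact support.
\end{proof}

\begin{proof}[Proof of Lemma \ref{scale}]
(a) Suppose $|v|_{\mathcal L}\le1$, so that $|v|\le1$ and $|v'|\le2/r$. Put $v_\delta(r)=v(\max(r,\delta))$. Then $\|v-v_\delta\|_0\le C\delta^2$, since $d\ge2$, and $\|v_\delta\|_1\le C\delta^{-1/2}$. The choice $\delta=Rk^{-2/5}$ gives $\|v-P_kv\|_0\le Ck^{-4/5}$. Hence $\|v\|_{3/4}\le C|v|_{\mathcal L}$ for every $v$.

The function $u$ in the statement satisfies $\|u\|_0\le C\|\psi\|_{L^2}$ and $u=\eta\psi/w-Su$. The first term is controlled by \eqref{interp}, because $\eta/w$ is Lipschitz. The second satisfies $|Su|_{\mathcal L}\le C\|u\|_0$. This bounds $\|u\|_t$, and the estimate for $\eta g$ is the dual statement. Likewise $\pi_j=v_j-S\pi_j$ has $|\pi_j|_{\mathcal L}<\infty$.

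(b) Let $f=rg$. Since $d\le3$, $\|rf\|_{L^2}\le C\|g\|_0$. For $\delta\le R/2$ we have $\|f\|_{L^2(0,\delta)}\le\|f\|_{L^2(\delta,2\delta)}+\delta\|f'\|_{L^2}$. Therefore
\[
\|f\|_{L^2}\le C\delta^{-1}\|g\|_0+C\delta\big(k\|f\|_{L^2}+k^{1-\beta}\|f\|_{H^\beta}\big).
\]
We have $\|f\|_{H^\beta}\le Ck^\beta[g]_k$, so taking $\delta=c/k$ with $c$ small gives $\|f\|_{L^2}\le Ck[g]_k$. Interpolation and $\|f\|_\infty^2\le C\|f\|_{L^2}\|f\|_{H^1}$ finish the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{samp}]
Independence of the trajectories gives $\E\Delta(u,v)^2\le CM^{-1}\int|u|^2|v|^2d\rho$. Let $u=\sum a_iu_i$ and $v=\sum a'_jv_j$, with coefficients in the unit ball of $\ell^2$. Bounding the operator norm by the Hilbert--Schmidt norm, we get
\begin{equation}\label{hs}
\E\sup_{a,a'}\Delta(u,v)^2\le\frac CM\Big\|\sum_i|u_i|^2\Big\|_{L^\infty(\rho)}\sum_j\langle v_j,v_j\rangle.
\end{equation}

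(a) Use an orthonormal basis for $[\cdot]_{\bar k}$ on both sides. The first factor in \eqref{hs} is $O(\bar k^3)$ by Lemma \ref{scale}(b). The second is $\sum_j(1+(j/\bar k)^{2\beta})^{-1}=O(\bar k)$. Finally, $\bar k^4/M\to0$.

(b) By Assumption \ref{ass}(c) and compactness, $F_{\alpha'}-F_\alpha$ has distance at least $c|\alpha'-\alpha|$ from all $\f_g$. Hence $|\alpha'-\alpha|+\|g\|_0\le C\|F_{\alpha'}-F_\alpha+\f_g\|_{L^2(\rho)}$. The fields $u=(F_{\alpha'}-F_\alpha)/|\alpha'-\alpha|$ form a precompact set in the supremum norm on the support of $\rho$. Applying \eqref{hs} on a finite net, and (a) for the approximation error, gives $\Delta(u,u)=o_P(1)$ and $|\Delta(u,\f_g)|\le o_P(1)[g]_{\bar k}$ uniformly. With (a), these estimates transfer the inequality to the empirical norm.

(c) The first factor in \eqref{hs} is bounded, because $H^{3/4}(0,R)$ embeds in $C[0,R]$. The second is at most $C+\sum_{j\le\bar k}1/j$.

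(d) We have $\E\sup_{[g]_{k_*}\le1}W(\f_g)^2=\sum_i(1+(i/k_*)^{2\beta})^{-1}\le Ck_*$. Given the states, $(W(\f_{e_i}))_{i\le\bar k}$ is centered Gaussian. By (a), its covariance is at most $2I$ with probability tending to one. Then $\|\Xi_k\|_0^2$ has conditional mean at most $2k$ and variance at most $8k$. Apply Chebyshev's inequality at the dyadic values of $k$ and at $\bar k$, and sum.

(e) The nonzero $\kappa_i$ are the eigenvalues of $Q_M$ relative to $\|\cdot\|_{K_\omega}^2$. By the min-max principle we may use $\|\cdot\|_\beta^2$ instead, at the cost of constant factors uniform in $\omega$. Applying (a) on $\cV_i$ and on $\cV_{i-1}^\perp$ gives the two-sided bound. By Ky Fan's maximum principle,
\[
\sum_{i>\bar k}\kappa_i\le C\sum_{i>\bar k}i^{-2\beta}Q_M(e_i)=O_P(\bar k^{1-2\beta}).
\]
The sum of logarithms is thus at most $\sum_i\log(1+C(k/i)^{2\beta})+k^{2\beta}O_P(\bar k^{1-2\beta})\lesssim k$.
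\end{proof}

\begin{proof}[Proof of Lemma \ref{fore}]
Put $f=\eta g$, which is supported in $[r_0,R]$. Constants $C_y$ depend on the regular state $y$ but not on $(b',g)$. They are $O_P(1)$ under $\mu$.

(a) On $(0,R)$, the function $\vr\mapsto\ell_{(\vr,\pm)}(g)$ is the convolution of $f$ with a one-sided kernel $|z|^{-1/2}$, which we may truncate smoothly beyond $|z|=R$. The Fourier transform of the truncated kernel is $O((1+|\xi|)^{-1/2})$. So the $L^2(0,R)$ norm of this function is at most $C\|f\|_{H^{-1/2}(\R)}\le C\|g\|_{-1/2}$. Now use \eqref{avg}.

(b) \emph{Step 1: occupation integrals.} Define
\[
\Theta(r)=\int_{-\infty}^rf,\qquad\Theta^\sharp(\vr)^2=\int_\R\frac{|\Theta(\vr+z)-\Theta(\vr)|^2}{|z|^{3/2}}\,dz.
\]
The function $\Theta$ is constant on each side of $[0,R]$. By the Gagliardo form of the $H^{1/4}$ norm and Lemma \ref{scale}(a),
\[
\|\Theta\|_{L^2(-R,2R)}+\|\Theta^\sharp\|_{L^2(0,R)}\le C\|\Theta\|_{H^{1/4}(-R,2R)}\le C\|f\|_{H^{-3/4}(\R)}\lesssim M^{-1/2}.
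\]
By \eqref{avg},
\[
\Lambda_y:=\|\Theta\|_{L^2(-R,2R)}+\max_{\mathcal R(y)}(|\Theta|+\Theta^\sharp)\lesssim M^{-1/2}.
\]
Fix a pair. Its distance $r(t)$ along $X_y$ is $C^3$. Let $I(t)=\int_0^tf(r(s))\,ds$. We claim that
\begin{equation}\label{occ}
\Big\|I-\sum_\tau\sqrt{2/|\ddot r(\tau)|}\ \ell_\vs(g)\,\mathbf 1_{[\tau,T_f]}\Big\|_{L^2(0,T_f)}\le C_y\Lambda_y,
\end{equation}
where the sum runs over the turning points of this pair.

Take a smooth partition of unity $1=\chi_0+\chi_\infty+\sum_\tau\chi_\tau$ on $[0,T_f]$. We require $\dot r\ne0$ on the support of $\chi_0$ and $r>R$ on the support of $\chi_\infty$. Each $\chi_\tau$ equals one near $\tau$ and is supported in an interval inside $(0,T_f)$ on which $\ddot r\ne0$. The piece $\chi_\infty$ contributes nothing. For $\chi_0$,
\[
\int_0^t\chi_0f(r)\,ds=\Big[\Theta(r)\frac{\chi_0}{\dot r}\Big]_0^t-\int_0^t\Theta(r)\Big(\frac{\chi_0}{\dot r}\Big)'ds,
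\]
and the change of variables $s\mapsto r(s)$ bounds its $L^2$ norm by $C_y\Lambda_y$.

Let $I_\tau(t)=\int_0^t\chi_\tau f(r)\,ds$. Put $v(s)=|\Theta(r(s))-\Theta(\vr)|/|s-\tau|$ on the support of $\chi_\tau$, and $v=0$ elsewhere. On that support $|\dot r(s)|\asymp|s-\tau|$ and $|r(s)-\vr|\asymp(s-\tau)^2$, so $\|v\|_{L^2}\le C_y\Theta^\sharp(\vr)$. Integrate by parts with the primitive $\Theta-\Theta(\vr)$, over $[0,t]$ if $t<\tau$ and over $[t,T_f]$ if $t>\tau$. This gives
\[
|I_\tau(t)-I_\tau(T_f)\mathbf 1_{t\ge\tau}|\le C_y\Big(v(t)+\int_{|s-\tau|>|t-\tau|}\frac{v(s)}{|s-\tau|}\,ds\Big).
\]
By Hardy's inequality, the right side has $L^2$ norm at most $C_y\Theta^\sharp(\vr)$.

Finally, $I_\tau(T_f)=\int_0^\infty f(\vr\pm z)\psi(z)\,dz$, where $\psi(z)$ is the sum of $\chi_\tau(s)/|\dot r(s)|$ over the solutions of $r(s)=\vr\pm z$ in the support of $\chi_\tau$. For small $z$ there are two solutions, and at each of them
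\[
|\dot r|=\sqrt{2|\ddot r(\tau)|z}\,(1+O(\sqrt z)),\qquad\frac d{dz}\frac1{|\dot r|}=-\frac{|\ddot r|}{|\dot r|^3},\qquad\ddot r=\ddot r(\tau)+O(\sqrt z).
\]
So $\psi_0(z)=\psi(z)-\sqrt{2/|\ddot r(\tau)|}\,z^{-1/2}$ is bounded, tends to zero at infinity, and satisfies $|\psi_0'|\le C_y\min(z^{-1},z^{-3/2})$. Integration by parts and the Cauchy--Schwarz inequality give
\[
\Big|\int_0^\infty f(\vr\pm z)\psi_0(z)\,dz\Big|\le\Theta^\sharp(\vr)\Big(\int_0^\infty\psi_0'(z)^2z^{3/2}\,dz\Big)^{1/2}\le C_y\Theta^\sharp(\vr).
\]
This proves \eqref{occ}.

\emph{Step 2: the linear response.} Let $Y^{\rm lin}=(X^{\rm lin},\dot X^{\rm lin})$ solve the variational equation along $X_y$, with zero initial value and force $\partial Fb'+\sum f(r_{ij})\n_{ij}$. By Duhamel's formula, each pair contributes
\[
\int_0^t\mathsf A(t,s)\,dI(s)=\mathsf A(t,t)I(t)-\int_0^t\partial_s\mathsf A(t,s)I(s)\,ds,
\]
where $\mathsf A(t,s)$ is the state response at time $t$ to the kick $\n_{ij}$ at time $s$, a $C^1$ function. The right side is a bounded operator of $I\in L^2$, and it sends $\mathbf 1_{[\tau,T_f]}$ to $\mathsf A(\cdot,\tau)\mathbf 1_{[\tau,T_f]}$. Thus \eqref{occ} gives
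\[
\|X^{\rm lin}-T_yg\|_\HH\le C_y(|b'|+\Lambda_y)\lesssim M^{-1/2}.
\]
By (a), $\|X^{\rm lin}\|_\HH\lesssim\sqrt{\log M/M}$.

\emph{Step 3: the nonlinear remainder.} Let $\epsilon=|b'|+\|f\|_\infty$. Since $\|f\|_\infty^2\le C\|g\|_0\|g\|_1$, we have $\epsilon\lesssim M^{-3/10}$. If $\epsilon$ is small, Gr\"onwall's inequality keeps every solution $Y^\circ$ of the perturbed system within $C_y\epsilon$ of the true state. In this neighborhood all distances exceed $2r_0$, so $g=f$ there, and $\dot r_{ij}\ne0$ whenever $r_{ij}=R$. The current state therefore determines which pairs are in range during a short subsequent interval, and on that interval the equation is Lipschitz. This gives existence and uniqueness on $[0,T_f]$.

The difference $Y^\circ-Y-Y^{\rm lin}$ solves the variational equation with a force whose $L^1(dt)$ norm is at most
\[
C_y\epsilon^2+C_y\sum_{i<j}\int_0^{T_f}|f(r_{ij}^\circ)-f(r_{ij})|\,dt.
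\]
Let $x=\|X^\circ-X_y\|_\HH\le C_y\epsilon$. For one pair, let $\delta=\sup_t|r^\circ-r|\le Cx$, and let $m(u)$ be the time during which $|r(t)-u|\le\delta$. The critical points of $r$ are nondegenerate and $R$ is not a critical value. Hence $m\le C_y\sqrt\delta$ and $m(R)\le C_y\delta$. Also $\int m=2\delta T_f$, so $\|m\|_{L^2}\le C_y\delta^{3/4}$. Taking the jump of $f$ at $R$ into account,
\[
\int_0^{T_f}|f(r^\circ)-f(r)|\,dt\le\int_0^R|f'|\,m\,du+\epsilon\,m(R)\le C_y\big(\|g\|_1x^{3/4}+\epsilon^2\big).
\]
Therefore
\[
\|X^\circ-X_y-X^{\rm lin}\|_\HH\le C_y\big(\epsilon^2+\|g\|_1x^{3/4}\big).
\]
Young's inequality gives $x\le C_y(\|X^{\rm lin}\|_\HH+\epsilon^2+\|g\|_1^4)\lesssim\sqrt{\log M/M}$. The remainder is thus $O_P\big(M^{-3/5}+M^{-1/5}(\log M/M)^{3/8}\big)=o_P(M^{-1/2})$.
\end{proof}

\section{Auxiliary results}\label{aux}

\paragraph{Gaussian affinity} Let $p_1,p_2$ be Gaussian densities with covariances $\Sigma_1,\Sigma_2$, whose means differ by $\delta$. Completing the square gives
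\begin{equation}\label{aff}
-\log\int\sqrt{p_1p_2}=\frac14\delta^\top(\Sigma_1+\Sigma_2)^{-1}\delta+\frac12\log\frac{\det\frac12(\Sigma_1+\Sigma_2)}{\sqrt{\det\Sigma_1\det\Sigma_2}}.
\end{equation}

\paragraph{Hardy's inequality} For $v\in L^2(0,\infty)$, the function $t\mapsto\int_t^\infty v(s)s^{-1}ds$ has $L^2$ norm at most $2\|v\|_{L^2}$.

\paragraph{Anderson's inequality \cite{And}} Let $\xi,\xi'$ be centered Gaussian vectors in a finite-dimensional space, with $\mathrm{Cov}\,\xi\ge\mathrm{Cov}\,\xi'$. Then $\PP\{x+\xi\in B\}\le\PP\{\xi'\in B\}$ for every closed symmetric convex set $B$ and every $x$.

\end{document}
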